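# Differentiating non-smooth PDEs with respect to continuous shape functions: changes of topology and almost every level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution of a non-smooth semilinear Dirichlet problem on $\{g<0\}$ as a function of the shape function $g$. Betz proved directional differentiability in the plane, for $C^2$ shape functions without critical points on their zero level set, and in a restricted class of directions. We work in any dimension, with continuous shape functions and continuous directions. We give a necessary and sufficient condition for Hadamard directional differentiability which involves only the Laplacian and the sublevel sets of $g$. We then determine the smooth Morse functions that satisfy it, and so differentiate the state across changes of topology. We also prove that the state is Hadamard differentiable, with a linear derivative, at almost every level of every continuous function. For this, the nonlinearity need only be monotone and locally Lipschitz. Necessary conditions for locally optimal shapes follow.

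**Key words.** Non-smooth PDEs, shape and topology optimization, functional variations, level sets, shape derivative.

## 1. Introduction

In an optimal design problem one minimizes a cost $\mathcal J(\Omega,y_\Omega)$ over open subsets $\Omega$ of a hold-all domain $D$, where the state $y_\Omega$ solves a PDE in $\Omega$. First-order information is usually obtained by deforming $\Omega$ along a vector field [9, 19] or by drilling a small hole [17].

The functional variational approach (FVA) [15] instead writes
$$\Omega=\Omega_g:=\{x\in D:g(x)<0\},$$
treats the shape function $g$ as a control, and perturbs it to $g+\lambda h$. One attraction of this approach is that the topology of $\Omega_g$ may change in the process.

We consider the state equation
$$-\Delta y+\beta(y)=f\ \text{ in }\Omega_g,\qquad y=0\ \text{ on }\partial\Omega_g,\tag{1.1}$$
with $\beta$ non-decreasing and locally Lipschitz. Writing $\mathcal S(g)$ for its solution, extended by zero, we ask for the limit
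$$\lim_{\lambda\searrow0}\frac{\mathcal S(g+\lambda h)-\mathcal S(g)}{\lambda}.\tag{1.2}$$

Betz [1, Thms. 3.18 and 3.20] proved that (1.2) exists in $H^2_{\rm loc}(\Omega_g)$ and in $L^s(D)$, $s<\infty$, under the following hypotheses. The dimension is two, $f\in L^p$ with $p>2$, and $\beta$ is directionally differentiable. The functions $g$ and $h$ are $C^2$, positive on $\partial D$, and have no critical points on their zero level sets. Finally, $h$ vanishes somewhere on each component of $\{g=0\}$. Under these hypotheses $\Omega_{g+\lambda h}$ is diffeomorphic to $\Omega_g$ for small $\lambda$, so the topology does not change.

The *main aim of this paper* is to find out when (1.2) exists once these hypotheses are dropped. The dimension $n\ge2$ is arbitrary, and $g$ and $h$ are only continuous.

Our first main result, Theorem 3.8, is a characterization. Suppose $\{g=0\}$ is a null set. Then $\mathcal S$ is Hadamard directionally differentiable at $g$, for all admissible $f$ and all directionally differentiable $\beta$, if and only if $g$ is *regular* in the sense of Definition 3.3. This condition concerns only the Poisson equation on the sets $\{g<t\}$. Every $C^1$ function without critical points on its zero level set is regular, and the theorems of [1] follow in all dimensions and all continuous directions (Theorem 4.2).

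The second main result, Theorem 4.7, allows non-degenerate critical points on $\{g=0\}$, where components merge, split, appear or disappear. For smooth $g$ the answer is complete:

* For $n=2$, $g$ is regular if and only if it has no local maximum on $\{g=0\}$.
* For $n=3$, one needs in addition that the tangent cone of $\Omega_g$ at each such saddle has characteristic exponent larger than $1/2$.
* For $n\ge4$, $g$ is always regular. For $n=4$, shape and topological derivatives occur together in (1.2).

The third main result, Theorem 5.3, needs no smoothness of $g$. For *every* continuous $g$ and almost every level $t$, the map $\mathcal S$ is Hadamard differentiable at $g-t$, with a *linear* derivative. Here $\beta$ need not be directionally differentiable. The sets $\{g<t\}$ may have fractal boundaries and infinitely many components. By Theorem 4.7, "almost every" cannot be replaced by "every", even for smooth $g$.

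These results rest on a localization principle. If two nested sets have Dirichlet energies that differ by $\omega$, then Nash's inequality shows that the corresponding solutions differ by $o(\omega^{1/2})$ in $L^2$. Cut-off functions therefore cost only $o(\omega)$, and a general variation can be assembled from the constant directions $h=\pm1$.

We now compare our results with earlier work. Along a given Lipschitz vector field, the Poisson problem can be differentiated on any bounded open set [9, Ch. 5]. For non-smooth problems in this setting, see Gómez-Castro [7] and Heinemann and Sturm [8]. Lamboley and Pierre [12] used monotonicity to show that shape derivatives on Lipschitz domains are continuous in the uniform norm, and we borrow this idea in Lemma 4.1. Kozlov and Thim [11] proved Hadamard's eigenvalue formula for $C^1$ perturbations of $C^1$ domains. Theorem 4.2 is close in spirit to these works. The variations in Theorems 4.7 and 5.3, however, are in general not generated by any flow.

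Laurain [13] analysed singular perturbations of level set functions for functionals without a state equation. Gangl and Gfrerer [5] unified shape and topological sensitivities for discretized problems. Asymptotics near small holes and conical points are classical [16, 17], and the capacity term we find for $n=4$ is the known topological derivative.

Theorem 5.3 has two precedents. Loewner–Kufarev theory differentiates the Green function of a monotone family of simply connected planar domains at almost every time; see [18, Ch. 6] and [20, Sec. 3.1]. This corresponds to constant $h$ and $\beta=0$. Monotone real-valued functionals on $C(\bar D)$ are Gâteaux differentiable outside a small set [2], but such a set may contain the whole line $g+\mathbb R$. To our knowledge, Theorems 3.8, 4.7 and 5.3 are new even for $\beta=0$.

### Outline of the paper

Section 2 collects estimates for Green operators. Section 3 contains the characterization. Section 4 treats smooth shape functions, and Section 5 continuous ones. Section 6 derives necessary optimality conditions.

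### Notation

The set $D\subset\mathbb R^n$, $n\ge2$, is a bounded domain. We write $\langle v,w\rangle=\int_Dvw\,dx$, $\|\cdot\|_s$ for the $L^s(D)$ norm, and $h^\pm=\max\{\pm h,0\}$. The Lebesgue measure of $A$ is $|A|$, its indicator is $1_A$, and $d\sigma$ is surface measure. The ball of radius $\rho$ about $0$ is $B_\rho$. Elements of $H^1_0(A)$ are extended by zero. Convergence of measures means weak-$*$ convergence in $C(\bar D)^*$. The positive constants $C$ and $c_0$ may change from line to line.

## 2. Preliminaries

**Assumption 2.1** (The data). We fix $p\in[2,\infty)$ with $p>n/2$, and a weight $m\in L^p(D)$ with $m\ge1$. We set
$$X:=\{F:\|F\|_X:=\|F/m\|_\infty<\infty\},\qquad Y:=L^1(D;m\,dx).$$

Thus $L^\infty\subset X\subset L^p$ and $L^2\subset Y\subset L^1$. Any given $f\in L^p(D)$ is covered by taking $m=1+|f|$.

For $A\subset D$ open and $F\in L^2(D)$, let $G_AF\in H_0^1(A)$ solve $-\Delta u=F$ in $A$. The operator $G_A$ is symmetric and acts separately on the components of $A$. It satisfies $\|G_AF\|_\infty\le C\|F\|_p$, with $C$ independent of $A$ [6, Thm. 8.16]. By symmetry, it extends to an operator $L^1(D)\to Y$ of norm at most $\|G_Dm\|_\infty$.

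If $A\subset B$, then $G_AF$ is the orthogonal projection of $G_BF$ onto $H^1_0(A)$, and $G_B-G_A$ preserves positivity. Hence
$$\langle F,(G_B-G_A)F\rangle=\|\nabla(G_B-G_A)F\|_2^2,\qquad |(G_B-G_A)F|\le(G_B-G_A)|F|.\tag{2.1}$$
In particular, the form of $G_B-G_A$ obeys the Cauchy–Schwarz inequality.

**Lemma 2.2.** *Let $c$ be measurable with $0\le c\le L$, and let $v,r\in L^1(D)$ satisfy $v+G_A(cv)=r$. Then $|v-r|\le L\,G_D|r|$. In particular, $\|v\|_Y\le C\|r\|_Y$ and $\|v\|_\infty\le C\|r\|_\infty$, with $C$ independent of $A$ and $c$.*

*Proof.* Given $\varphi\in L^\infty(D)$, let $z\in H^1_0(A)$ solve $-\Delta z+cz=\varphi$. Then $|z|\le G_D|\varphi|$ and $z=G_A(\varphi-cz)$. Pairing the equation with $\varphi-cz$ gives $\langle v,\varphi\rangle=\langle r,\varphi-cz\rangle$. Hence $|\langle v-r,\varphi\rangle|\le L\langle G_D|r|,|\varphi|\rangle$. ∎

The next lemma is a local version of Pythagoras' theorem. Put $\vartheta:=1/(n+2)$.

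**Lemma 2.3.** *Let $A_0\subset A\subset A_1$ and $A_0\subset B\subset A_1$ be open subsets of $D$. Let $\|F\|_X\le1$, write $u_A:=G_AF$, and set $\omega:=\langle m,(G_{A_1}-G_{A_0})m\rangle$. Then*
$$\|\nabla(u_A-u_{A_0})\|_2\le\omega^{1/2},\qquad\|u_A-u_{A_0}\|_2\le C\omega^{1/2+\vartheta}.\tag{2.2}$$
*If $\phi\in C^1(\mathbb R^n)$ and $A\cap\operatorname{supp}\phi\subset B$, then*
$$\Big|\int_D\phi\Big(|\nabla(u_B-u_{A_0})|^2-|\nabla(u_A-u_{A_0})|^2-|\nabla(u_B-u_A)|^2\Big)dx\Big|\le C\|\nabla\phi\|_\infty\,\omega^{1+\vartheta}.\tag{2.3}$$

*Proof.* Put $v=u_A-u_{A_0}\in H^1_0(A)$. By (2.1), $|v|\le(G_{A_1}-G_{A_0})m$. Hence $\|v\|_1\le\omega$ and $\|\nabla v\|_2^2=\langle F,v\rangle\le\omega$. Nash's inequality [14, Thm. 8.13],
$$\|v\|_2\le C\|\nabla v\|_2^{n\vartheta}\|v\|_1^{2\vartheta},$$
now gives (2.2).

The integral in (2.3) equals $2\int\phi\,\nabla(u_B-u_A)\cdot\nabla v$. Since $\phi v\in H^1_0(A)\cap H^1_0(B)$, we have $\int\nabla(u_B-u_A)\cdot\nabla(\phi v)=0$. The integral therefore equals $-2\int v\,\nabla(u_B-u_A)\cdot\nabla\phi$. Apply (2.2) to $A$ and to $B$. ∎

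We also need a classical fact from the speed method; cf. [9, Sec. 5.3].

**Lemma 2.4.** *Let $\Omega\subset D$ be open, $F\in L^2(D)$ and $u=G_\Omega F$. Let $\Phi_s$ be the flow of $\theta\in C_c^\infty(D;\mathbb R^n)$. Then $s^{-1}(G_{\Phi_s(\Omega)}F-u)$ converges in $L^2(D)$ as $s\to0$. The limit $u'_\theta$ is linear in $\theta$ and harmonic in $\Omega$, and $u'_\theta+\theta\cdot\nabla u\in H^1_0(\Omega)$.*

*Proof.* The function $v_s=(G_{\Phi_s(\Omega)}F)\circ\Phi_s\in H^1_0(\Omega)$ satisfies
$$\int M_s\nabla v_s\cdot\nabla\varphi=\langle F,\varphi\circ\Phi_{-s}\rangle\qquad\forall\varphi\in H^1_0(\Omega),$$
where $M_s=I+s\big((\operatorname{div}\theta)I-D\theta-D\theta^T\big)+o(s)$ uniformly. For $\varphi\in H^1_0(D)$, the quotient $s^{-1}(\varphi\circ\Phi_{-s}-\varphi)$ is bounded in $L^2$ by $C\|\nabla\varphi\|_2$ and tends to $-\theta\cdot\nabla\varphi$.

Hence $s^{-1}(v_s-u)$ converges weakly in $H^1_0(\Omega)$, and strongly in $L^2$, to some $\dot u$ that is linear in $\theta$. Composing with $\Phi_{-s}$ gives the claim with $u'_\theta=\dot u-\theta\cdot\nabla u$. On each compact subset of $\Omega$, the original quotients are harmonic for small $s$, so $u'_\theta$ is harmonic. ∎

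## 3. The Dirichlet problem

Our shape functions form the open set
$$\mathcal F_0:=\{g\in C(\bar D):g>0\text{ on }\partial D\}.$$

**Assumption 3.1** (The non-smoothness). We have $f\in X$, and $\beta:\mathbb R\to\mathbb R$ is non-decreasing and locally Lipschitz. Directional differentiability of $\beta$ is assumed only where stated.

For each open $A\subset D$, the equation $-\Delta y+\beta(y)=f$ has a unique bounded solution $y_A\in H^1_0(A)$. By comparison, $|y_A|\le\|G_D|f-\beta(0)|\|_\infty=:M$. We may therefore continue $\beta$ by constants outside $[-M-1,M+1]$. From now on $\beta$ has a global Lipschitz constant $L$.

**Definition 3.2.** The control-to-state map is $\mathcal S:\mathcal F_0\to Y$, $\mathcal S(g):=y_{\Omega_g}$. A *variation of $g$ in direction $h\in C(\bar D)$* is a family $g_\lambda=g+\lambda h_\lambda$ with $h_\lambda\to h$ in $C(\bar D)$ as $\lambda\searrow0$. We call $\mathcal S$ *Hadamard directionally differentiable* at $g$ if, for every $h$, the quotients
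$$q_\lambda:=\lambda^{-1}\big(\mathcal S(g_\lambda)-\mathcal S(g)\big)$$
converge in $Y$ along all variations in direction $h$, to a common limit $\mathcal S'(g;h)$.

### 3.1. Regular shape functions

Fix $g\in\mathcal F_0$ and abbreviate
$$\Omega^t:=\{x\in D:g(x)<t\},\qquad G^t:=G_{\Omega^t},\qquad\Omega:=\Omega^0,\qquad G:=G^0.$$
Along a variation we write $G_\lambda:=G_{\Omega_{g_\lambda}}$. For $\lambda>0$, $t\neq0$ and $F,\varphi\in X$, we define
$$d_\lambda:=\frac{(G^\lambda-G^{-\lambda})m}{\lambda}\ge0,\qquad\nu_t(F,\varphi):=\frac{\nabla(G^t-G)F\cdot\nabla(G^t-G)\varphi}{|t|}\,dx,$$
and $\nu_t(F):=\nu_t(F,F)$.

Suppose $\Omega^{-k\lambda}\subset A\subset\Omega^{k\lambda}$. Splitting $F=F^+-F^-$ gives $|(G_A-G)F|\le(G^{k\lambda}-G^{-k\lambda})|F|$. Together with (2.1) and symmetry, this yields
$$\frac{|(G_A-G)F|}{\lambda}\le k\|F\|_X\,d_{k\lambda},\qquad\frac{\|(G_A-G)F\|_Y}{\lambda}\le k\langle|F|,d_{k\lambda}\rangle,\qquad\nu_t(F)(\bar D)\le\|F\|_X\langle|F|,d_{|t|}\rangle.\tag{3.1}$$

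**Definition 3.3.** We call $g$ *regular* if $|\{g=0\}|=0$ and the following two conditions hold.

* **(R1)** The family $\{m\,d_\lambda:\lambda>0\}$ is uniformly integrable on $D$.
* **(R2)** For each $F\in X$, the measures $\nu_t(F)$ have a limit $\nu^+(F)$ as $t\searrow0$ and a limit $\nu^-(F)$ as $t\nearrow0$.

By polarization, (R2) also gives limits $\nu^\pm(F,\varphi)$. Since $d_\lambda\le C/\lambda$, only small $\lambda$ matter in (R1). Condition (R1) implies
$$\sup_{\lambda>0}\|d_\lambda\|_Y<\infty.\tag{3.2}$$
We say that $F_j\to0$ *dominatedly* if $F_j\to0$ in measure and $\sup_j\|F_j\|_X<\infty$. Under (R1),
$$F_j\to0\text{ dominatedly}\quad\Longrightarrow\quad\sup_{\lambda>0}\,\langle|F_j|,d_\lambda\rangle\to0.\tag{3.3}$$

Fix $F\in X$ and $k\ge1$, and write $u_A=G_AF$. For $\phi\in C^1(\mathbb R^n)$ and open sets $A$ with $\Omega^{-k\lambda}\subset A\subset\Omega^{k\lambda}$, define
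$$\mathcal E_\phi(A):=\frac1\lambda\int_D\phi\Big(|\nabla(u_A-G^{-k\lambda}F)|^2-|\nabla(u_\Omega-G^{-k\lambda}F)|^2\Big)dx.$$
This is linear in $\phi$, and $\mathcal E_\phi(\Omega)=0$. By (2.1), $\mathcal E_1(A)=\lambda^{-1}\langle F,(G_A-G)F\rangle$.

**Lemma 3.4.** *Assume (3.2) and let $\phi\ge0$. As $\lambda\searrow0$, the following hold uniformly in $A$ and $B$.*

1. *If $A\cap\operatorname{supp}\phi\subset B$, then $\mathcal E_\phi(A)\le\mathcal E_\phi(B)+o(1)$.*
2. *If $0<|b|\le k$, then $\mathcal E_\phi(\Omega^{b\lambda})=b\int\phi\,d\nu_{b\lambda}(F)+o(1)$.*

*Proof.* Apply (2.3) with $A_0=\Omega^{-k\lambda}$ and $A_1=\Omega^{k\lambda}$, for which $\omega=O(\lambda)$. It gives
$$\mathcal E_\phi(B)-\mathcal E_\phi(A)=\lambda^{-1}\int\phi|\nabla(u_B-u_A)|^2+O(\lambda^\vartheta).$$
This proves 1. For 2, take $(A,B)=(\Omega,\Omega^{b\lambda})$ if $b>0$, and $(A,B)=(\Omega^{b\lambda},\Omega)$ if $b<0$. ∎

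**Proposition 3.5.** *Let $g$ be regular, $F\in X$ and $h\in C(\bar D)$. Along every variation in direction $h$, the functions $r_\lambda:=\lambda^{-1}(G_\lambda-G)F$ converge in $Y$. The limit $G'(h)F$ is harmonic in $\Omega$, vanishes outside $\Omega$, and is determined by*
$$\langle G'(h)F,\varphi\rangle=\int h^-\,d\nu^+(F,\varphi)-\int h^+\,d\nu^-(F,\varphi)\qquad\forall\varphi\in X.\tag{3.4}$$

*Proof.* Let $k=\|h\|_\infty+3$ and $\varepsilon\in(0,1)$. Choose a finite smooth partition of unity $(\phi_i)$ on $\bar D$ and non-zero numbers $a_i,b_i$ such that
$$a_i<-h<b_i\ \text{ on }\bar D\cap\operatorname{supp}\phi_i,\qquad b_i-a_i<\varepsilon.$$
For small $\lambda$, the inclusions $\Omega^{a_i\lambda}\subset\Omega_{g_\lambda}\subset\Omega^{b_i\lambda}$ hold on $\operatorname{supp}\phi_i$. Lemma 3.4 gives
$$\sum_ia_i\int\phi_i\,d\nu_{a_i\lambda}(F)+o(1)\le\langle r_\lambda,F\rangle\le\sum_ib_i\int\phi_i\,d\nu_{b_i\lambda}(F)+o(1).$$
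By (R2), both sums converge. Their limits differ from $\int h^-d\nu^+(F)-\int h^+d\nu^-(F)$ by at most $\varepsilon\,(\nu^+(F)+\nu^-(F))(\bar D)$. Letting $\varepsilon\to0$ and polarizing, we see that $\langle r_\lambda,\varphi\rangle$ tends to the right-hand side of (3.4).

By (3.1), $(r_\lambda)$ is bounded in $L^1$. For small $\lambda$, the function $r_\lambda$ is harmonic on any given compact subset of $\Omega$ and vanishes on any given set $\{g\ge\delta\}$, $\delta>0$. Since $\{g=0\}$ is null, every sequence $\lambda_j\to0$ has a subsequence along which $r_\lambda$ converges a.e., and locally uniformly in $\Omega$. By (3.1), (R1) and Vitali's theorem, it converges in $Y$. The first part of the proof identifies the limit. ∎

Conversely, the measures $\nu^\pm$ can be recovered from directional derivatives.

**Lemma 3.6.** *Assume (3.2), and let $\iota\in\{1,-1\}$. Let $\nu$ be a cluster point of $\nu_{\iota\lambda}(F)$ as $\lambda\searrow0$. Then $\nu$ is carried by $\{g=0\}$.*

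*Moreover, let $K\subset\bar D$ be compact and $O\supset K$ open. Let $\psi\in C_c(O)$ satisfy $0\le\psi\le1$ and $\psi=1$ near $K$. If*
$$\ell:=\lim_{\lambda\searrow0}\iota\lambda^{-1}\langle F,(G_{\Omega_{g-\iota\lambda\psi}}-G)F\rangle$$
*exists, then $\nu(K)\le\ell\le\nu(O)$.*

*Proof.* If $\operatorname{supp}\phi$ misses $\{g=0\}$, then $\Omega^{\iota\lambda}$ and $\Omega$ agree on it for small $\lambda$. Lemma 3.4 then gives $\int\phi\,d\nu=0$.

Next choose smooth functions $0\le\phi_1,\phi_2\le1$ with
$$\phi_1=1\text{ on }K,\quad\operatorname{supp}\phi_1\subset\{\psi=1\},\qquad\phi_2=1\text{ on }\operatorname{supp}\psi,\quad\operatorname{supp}\phi_2\subset O.$$
The set $A=\Omega_{g-\iota\lambda\psi}$ lies between $\Omega$ and $\Omega^{\iota\lambda}$. It agrees with $\Omega^{\iota\lambda}$ on $\operatorname{supp}\phi_1$, and with $\Omega$ on $\operatorname{supp}(1-\phi_2)$. Apply Lemma 3.4 to $\phi_j$ and $1-\phi_j$, $j=1,2$. We obtain
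$$\int\phi_1\,d\nu_{\iota\lambda}(F)+o(1)\le\iota\,\mathcal E_1(A)\le\int\phi_2\,d\nu_{\iota\lambda}(F)+o(1),$$
and the claim follows. ∎

### 3.2. Directional differentiability of $\mathcal S$

Let $g$ be regular. Put $y=\mathcal S(g)$ and $F=f-\beta(y)\in X$, so that $y=GF$. If $\beta$ is directionally differentiable, the candidate for $\mathcal S'(g;h)$ is the solution $q\in Y$ of
$$q+G\big(\beta'(y;q)\big)=G'(h)F.\tag{3.5}$$

This equation is uniquely solvable for every right-hand side $r\in Y$. Indeed, $\beta'(y(x);\cdot)$ is non-decreasing and $L$-Lipschitz. For $r\in L^\infty$, one solves the monotone equation $-\Delta z+\beta'(y;z+r)=0$ in $H^1_0(\Omega)$ and sets $q=z+r$. Lemma 2.2, applied to differences, shows that $q$ depends Lipschitz continuously on $r$ in $Y$. This gives uniqueness and, by density, existence. The same holds with $\beta'(y;q)$ replaced by $cq$, where $0\le c\le L$.

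Along a variation, put $y_\lambda=\mathcal S(g_\lambda)=G_\lambda(f-\beta(y_\lambda))$. Then
$$q_\lambda+G_\lambda(c_\lambda q_\lambda)=r_\lambda,\qquad\text{where }\ \beta(y_\lambda)-\beta(y)=\lambda c_\lambda q_\lambda,\quad0\le c_\lambda\le L.\tag{3.6}$$

**Proposition 3.7.** *Let $g$ be regular. Suppose that $q,b\in Y$ satisfy $q+Gb=G'(h)F$ and*
$$b_\lambda:=\lambda^{-1}\big(\beta(y+\lambda q)-\beta(y)\big)\to b\quad\text{a.e. in }D.$$
*Then, along every variation in direction $h$, we have $q_\lambda\to q$ in $Y$ and in $W^{2,s}_{\rm loc}(\Omega)$ for all $s<\infty$. If $\sup_\lambda\|d_\lambda\|_\infty<\infty$, then $q_\lambda$ is bounded in $L^\infty(D)$ and converges in $L^s(D)$ for all $s<\infty$.*

*Proof.* Write $c_\lambda q_\lambda=b_\lambda+\tilde c_\lambda(q_\lambda-q)$ with $0\le\tilde c_\lambda\le L$. By (3.6),
$$(q_\lambda-q)+G_\lambda\big(\tilde c_\lambda(q_\lambda-q)\big)=\big(r_\lambda-G'(h)F\big)-G_\lambda(b_\lambda-b)-(G_\lambda-G)b.$$
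Each of the three terms on the right tends to zero in $Y$. For the first, this is Proposition 3.5. For the second, $|b_\lambda|\le L|q|$ gives $b_\lambda\to b$ in $L^1$. For the third, (3.1) gives the claim when $b\in X$, and the general case follows because the operators are uniformly bounded from $L^1$ to $Y$. Lemma 2.2 now yields $q_\lambda\to q$ in $Y$.

In $\Omega\cap\Omega_{g_\lambda}$ we have $\Delta q_\lambda=c_\lambda q_\lambda$, so $|q_\lambda|$ is subharmonic there. Thus $q_\lambda$ is locally uniformly bounded in $\Omega$, and $q_\lambda\to q$ in $L^s_{\rm loc}(\Omega)$. It follows that
$$\Delta(q_\lambda-q)=b_\lambda-b+\tilde c_\lambda(q_\lambda-q)\to0\quad\text{in }L^s_{\rm loc}(\Omega).$$
The interior estimate [6, Thm. 9.11] gives convergence in $W^{2,s}_{\rm loc}(\Omega)$. The last assertion follows from (3.1), (3.6) and Lemma 2.2. ∎

We can now state the first main result.

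**Theorem 3.8.** *Let $g\in\mathcal F_0$ with $|\{g=0\}|=0$. The following are equivalent.*

1. *The function $g$ is regular.*
2. *For all $f\in X$ and all non-decreasing, locally Lipschitz, directionally differentiable $\beta$, the map $\mathcal S$ is Hadamard directionally differentiable at $g$.*
3. *For $\beta=0$, all $f\in X$ and all $h\in C(\bar D)$, the limit (1.2) exists in $Y$.*

*In this case $\mathcal S'(g;h)$ is the unique solution of (3.5), and the difference quotients also converge in $W^{2,s}_{\rm loc}(\Omega_g)$ for all $s<\infty$.*

*Proof.* Proposition 3.7 with $b=\beta'(y;q)$ shows that 1 implies 2 and the final statement. Clearly 2 implies 3.

Assume 3. Taking $f=m$ and $h=\pm1$, we see that $d_\lambda$ converges in $Y$ as $\lambda\searrow0$. This gives (R1). By Lemma 3.6, any two cluster points $\nu,\nu'$ of $\nu_{\iota\lambda}(F)$ satisfy $\nu(K)\le\nu'(O)$ whenever $K\subset O$, with $K$ compact and $O$ open. Hence $\nu=\nu'$. As the measures are bounded, (R2) follows. ∎

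## 4. Smooth shape functions and changes of topology

### 4.1. Shape functions without critical points on the boundary

**Lemma 4.1.** *Let $V\subset D$ be open, and suppose $g\in C^1(V)$ and $\nabla g\ne0$ in $V$. Let $h\in C_c(V)$, $F\in X$ and $u=GF$.*

1. *The quotients $r_\lambda=\lambda^{-1}(G_{\Omega_{g+\lambda h}}-G)F$ converge in $L^2(D)$. The limit is $r=\lim_ju'_{\theta_j}$, for any smooth fields $\theta_j$ that are supported in a fixed compact subset of $V$ and converge uniformly to $W:=-h\nabla g/|\nabla g|^2$.*
2. *Suppose in addition that $g\in C^2(V)$, $p>n$ and (3.2) holds. Then every cluster point of $\nu_t(F)$, as $t\to0$, agrees on $V$ with the measure $|\nabla u|^2|\nabla g|^{-1}d\sigma$ on $\{g=0\}$.*

*Proof.* (1) By linearity we may assume $F\ge0$. Let $K\subset V$ be compact and contain the supports of $h$ and of all $\theta_j$ in its interior. Choose $\theta_0\in C_c^\infty(V;\mathbb R^n)$ with $\nabla g\cdot\theta_0\ge1_K$.

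Given $\varepsilon>0$, take $\theta=\theta_j$ with $|\nabla g\cdot\theta+h|\le\varepsilon/2$. Let $\Phi^\pm_s$ be the flow of $\theta^\pm=\theta\pm\varepsilon\theta_0$, and put $x_s=\Phi^\pm_{-s}(x)$. For all $x$ and all small $s$,
$$\pm(\nabla g\cdot\theta^\pm+h)(x_s)\ge\tfrac\varepsilon21_K(x_s),\qquad|h(x_s)-h(x)|\le\tfrac\varepsilon21_K(x_s).$$
Integrating over $s\in(0,\lambda)$ gives $g\circ\Phi^+_{-\lambda}\le g+\lambda h\le g\circ\Phi^-_{-\lambda}$. Therefore
$$\Phi^-_\lambda(\Omega)\subset\Omega_{g+\lambda h}\subset\Phi^+_\lambda(\Omega).$$
By Lemma 2.4, $r_\lambda$ lies between two families that converge in $L^2$ to $u'_\theta\mp\varepsilon u'_{\theta_0}$. Hence $\limsup_\lambda\|r_\lambda-u'_\theta\|_2\le\varepsilon\|u'_{\theta_0}\|_2$, which proves 1.

(2) Locally in $V$, the function $u$ is $W^{2,p}$, and so $C^1$, up to $\partial\Omega$. Thus the harmonic function $u'_\theta$ lies in $H^1(\Omega)$, and $\int_\Omega\nabla u\cdot\nabla u'_\theta=0$. Testing the equation for $u$ with $u'_\theta+\theta\cdot\nabla u$ gives Hadamard's formula
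$$\langle F,u'_\theta\rangle=\int_\Omega\operatorname{div}\big((\theta\cdot\nabla u)\nabla u\big)dx=\int_{\{g=0\}}|\nabla u|^2\,\frac{\theta\cdot\nabla g}{|\nabla g|}\,d\sigma.$$
Hence $\langle F,r\rangle=-\int_{\{g=0\}}h|\nabla u|^2|\nabla g|^{-1}d\sigma$. Now apply Lemma 3.6 with $O\subset V$. ∎

**Theorem 4.2.** *Let $g\in\mathcal F_0$ be $C^1$ near $\{g=0\}$, with $\nabla g\neq0$ there. Then $g$ is regular.*

*Suppose moreover that $g$ is $C^2$ near $\{g=0\}$, that $p>n$, and that $\beta$ is directionally differentiable. Then, for every $h\in C(\bar D)$, we have $q_\lambda\to q$ in $L^s(D)$ and in $W^{2,s}_{\rm loc}(\Omega)$ for all $s<\infty$. Here $q$ is the unique solution in $C(\bar\Omega)\cap W^{2,p}_{\rm loc}(\Omega)$ of*
$$-\Delta q+\beta'(y;q)=0\ \text{ in }\Omega,\qquad q=h\,\frac{\nabla y\cdot\nabla g}{|\nabla g|^2}\ \text{ on }\partial\Omega.\tag{4.1}$$

*Proof.* Multiplying $h$ by a cut-off function equal to $1$ near $\{g=0\}$ does not change $\Omega_{g+\lambda h}$ for small $\lambda$. So Lemma 4.1 gives condition 3 of Theorem 3.8.

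In the $C^2$ case, the sets $\Omega^t$ are uniformly $C^2$ for small $|t|$. Thus $|\nabla G^\lambda m|\le C$ by [6, Thm. 9.13], and $d_\lambda\le C$ outside $\Omega^{-\lambda}$. By the maximum principle, $d_\lambda\le C$ everywhere, and Proposition 3.7 gives the convergence.

The harmonic functions $u'_{\theta_j}$ have the continuous boundary values $-\theta_j\cdot\nabla y$. Hence they converge uniformly, and $G'(h)F\in C(\bar\Omega)$ has boundary values $-W\cdot\nabla y$. As $q$ is bounded, (3.5) becomes (4.1). Uniqueness follows from the maximum principle. ∎

The vector field of [1] also satisfies $\nabla g\cdot W=-h$ on $\partial\Omega$, and $\nabla y$ is normal there. So Theorem 4.2 contains [1, Thms. 3.18 and 3.20].

### 4.2. Critical points on the zero level set

In this subsection $p>n$ and $g\in\mathcal F_0\cap C^2(\bar D)$. We assume that the Hessian of $g$ is invertible at each point of
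$$\Sigma:=\{g=0,\ \nabla g=0\}.$$
Then $\Sigma$ is finite, and all small $t\ne0$ are regular values of $g$.

When studying a point $x_0\in\Sigma$, we translate it to the origin and put
$$Q(x):=\tfrac12x\cdot D^2g(x_0)x,\qquad\Gamma_\varepsilon:=\{\xi\in\mathbb S^{n-1}:Q(\xi)<\varepsilon\}.$$
At a saddle, let $\Lambda(\varepsilon)$ be the first Dirichlet eigenvalue of the spherical Laplacian $-\Delta_{\mathbb S}$ on $\Gamma_\varepsilon$. Since $0$ is a regular value of $Q|_{\mathbb S^{n-1}}$, the function $\Lambda$ is continuous at $0$. Define the *characteristic exponent* $\alpha=\alpha(x_0)>0$ by
$$\alpha(\alpha+n-2)=\Lambda(0).$$
Set $\alpha=0$ at a local maximum and $\alpha=\infty$ at a local minimum. The relevant condition is
$$n\ge4,\qquad\text{or}\qquad\alpha(x_0)>2-\frac n2\ \text{ for all }x_0\in\Sigma.\tag{M}$$

At a planar saddle, $\Gamma_0$ consists of two arcs of length less than $\pi$, so $\alpha>1$. Hence for $n=2$, condition (M) excludes only local maxima. For $n=3$ and $Q=ax_3^2-x_1^2-x_2^2$, it holds for large $a>0$ and fails for small $a>0$.

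Assume (M). At a local maximum put $\gamma=0$. At the other points of $\Sigma$, fix $\gamma$ with
$$\max\{0,2-n/2\}<\gamma<\min\{\alpha,2-n/p\}.$$
Then $\kappa:=2\gamma+n-4$ is positive, except at local maxima for $n=4$, where $\kappa=0$. We write
$$R(x):=|x|+\sqrt\lambda,\qquad L_\lambda:=\{|g|\le2\lambda\}.$$

**Lemma 4.3.** *Assume (M). Let $\|F\|_p\le1$ and $w=G^\lambda|F|$. For small $\lambda$, in a fixed neighbourhood of $x_0$,*
$$w\le CR^\gamma,\qquad\text{and}\qquad w\le C\lambda R^{\gamma-2}\ \text{ on }L_\lambda.$$
*Outside these neighbourhoods, $w\le C\lambda$ on $L_\lambda$. The constants do not depend on $F$ or $\lambda$.*

*Proof.* (i) *The first estimate.* It is clear if $\gamma=0$, so let $\gamma>0$. Let $v$ be the Newtonian potential of $|F|1_D$ minus its first-order Taylor polynomial at $0$. As $p>n$, we have $|v|\le C|x|^{2-n/p}\le C|x|^\gamma$ in $D$. The function $w-v$ is harmonic in $\Omega^\lambda$ and continuous on its closure.

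Suppose $x_0$ is a saddle. Fix a small $\varepsilon>0$ with $\Lambda(3\varepsilon)>\gamma(\gamma+n-2)$, and solve
$$-\Delta_{\mathbb S}\psi-\gamma(\gamma+n-2)\psi=1\ \text{ in }\Gamma_{3\varepsilon},\qquad\psi=0\ \text{ on }\partial\Gamma_{3\varepsilon}.$$
Then $c_0\le\psi\le C$ on $\overline{\Gamma_{2\varepsilon}}$. With $\delta=\gamma+n-2>0$, both $|x|^\gamma\psi(x/|x|)$ and $|x|^{-\delta}\psi(x/|x|)$ are superharmonic in the cone over $\Gamma_{3\varepsilon}$.

Choose $\rho_0$ such that $g\ge Q-\varepsilon|x|^2$ in $B_{\rho_0}$. Put $r=\sqrt{\lambda/\varepsilon}$ and $H=\max_{\bar B_r}w$. The set $\Omega^\lambda\cap\{r<|x|<\rho_0\}$ lies in the cone over $\Gamma_{2\varepsilon}$. Comparing $w-v$ with the two superharmonic functions on this set gives
$$w(x)\le C_1|x|^\gamma+C_1H\,(r/|x|)^\delta\qquad\text{for }r\le|x|\le\rho_0.\tag{4.2}$$
At a local minimum, that set is empty for small $\varepsilon$, so (4.2) holds trivially.

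Fix $k>1$ with $C_1k^{-\delta}\le1/2$. By (4.2) and the maximum principle for $w-v$ in $\Omega^\lambda\cap B_{kr}$, we get $H\le C(kr)^\gamma+H/2$. Hence $H\le Cr^\gamma$, and the first estimate follows from (4.2).

(ii) *The estimate on $L_\lambda$.* For $|x|\le\sqrt\lambda$ it follows from (i). For $|x|=\rho\ge\sqrt\lambda$, consider
$$\tilde g(\xi)=\rho^{-2}(g(\rho\xi)-\lambda),\qquad\tilde w(\xi)=\rho^{-\gamma}w(\rho\xi),\qquad\tfrac12<|\xi|<2.$$
The functions $\tilde g$ are uniformly bounded in $C^2$, and $|\nabla\tilde g|\ge c_0$. Moreover $\tilde w\le C$, and the $L^p$ norm of $\Delta\tilde w$ on $\{\tilde g<0\}$ is at most $\rho^{2-\gamma-n/p}\le C$.

The local estimates [6, Thms. 9.11 and 9.13] give $|\nabla\tilde w|\le C$ on $\{2/3<|\xi|<3/2\}$. Hence $\tilde w\le C|\tilde g|$ on $\{|\xi|=1\}$. On $L_\lambda$ this gives $w\le C\lambda\rho^{\gamma-2}$. Away from $\Sigma$, the same argument applies without rescaling. ∎

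**Lemma 4.4.** *Assume (M). Then (R1) holds. If $F\in X$ and $\kappa>0$ at $x_0$, then no cluster point of $\nu_t(F)$, $t\to0$, has an atom at $x_0$.*

*Proof.* Let $\|F\|_p\le1$, $u_t=G^tF$ and $e=u_\lambda-u_{-\lambda}$. Note that $|u_\lambda|\le w$. Put $\zeta=\chi(g/\lambda)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-3/2,\infty)$. Then $(1-\zeta)u_\lambda\in H^1_0(\Omega^{-\lambda})$, and $\zeta u_\lambda$ vanishes outside $L_\lambda$. For Lipschitz $\eta$, testing with $\eta^2u_\lambda$ gives
$$\|\nabla(\eta u_\lambda)\|_2^2=\int F\eta^2u_\lambda+\int u_\lambda^2|\nabla\eta|^2.\tag{4.3}$$

Near $x_0$ we have $|\nabla\zeta|\le CR/\lambda$. Split $L_\lambda$ into the pieces $P_j$ on which $R_j\le R<2R_j$, where $R_j=2^j\sqrt\lambda$ and $j\ge0$. The rescaling in the previous proof shows that $|P_j|\le C\lambda R_j^{n-2}$. By Lemma 4.3 and Hölder's inequality,
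$$\int_{P_j}\Big(|F|w+\frac{w^2R^2}{\lambda^2}\Big)\le C\lambda R_j^{\gamma-2}\,R_j^{n-n/p}+C\lambda R_j^{2\gamma+n-4}\le C\lambda R_j^\kappa.\tag{4.4}$$
Here we used $\lambda\le R_j^2$ and $\gamma\le2-n/p$.

If $\kappa>0$, the bounds (4.4) sum to $O(\lambda)$. At a local maximum, only a bounded number of the $P_j$ are non-empty, so the same is true. Away from $\Sigma$, we have $w\le C\lambda$ on $L_\lambda$, and this part of $L_\lambda$ has measure $O(\lambda)$. Thus $\|\nabla(\zeta u_\lambda)\|_2^2\le C\lambda$.

Since $u_{-\lambda}$ is the projection of $u_\lambda$ onto $H^1_0(\Omega^{-\lambda})$, we have $\|\nabla e\|_2\le\|\nabla(\zeta u_\lambda)\|_2$. Therefore
$$\langle F,(G^\lambda-G^{-\lambda})F\rangle\le C\lambda\|F\|_p^2\qquad\forall F\in L^p(D).$$
For measurable $E$, the Cauchy–Schwarz inequality now gives $\int_Em\,d_\lambda\le C\|m\|_p\|m1_E\|_p$. This proves (R1).

Now let $F\in X$ and $\kappa>0$. Take $\phi\in C_c^\infty(B_{2\rho})$ with $0\le\phi\le1$, $\phi=1$ on $B_\rho$ and $|\nabla\phi|\le C/\rho$. Since $\phi(e-\zeta u_\lambda)\in H^1_0(\Omega^{-\lambda})$,
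$$\int\phi|\nabla e|^2=\int\nabla e\cdot\nabla(\phi\zeta u_\lambda)-\int e\,\nabla e\cdot\nabla\phi.$$
The last term is $o(\lambda)$ by (2.2). For $\lambda\le\rho^2$ we have $|\nabla(\phi\zeta)|\le CR/\lambda$, so (4.3) and (4.4) give $\|\nabla(\phi\zeta u_\lambda)\|_2^2\le C\lambda\rho^\kappa$. By (2.3), we conclude that
$$\int\phi\,d\big(\nu_\lambda(F)+\nu_{-\lambda}(F)\big)=\lambda^{-1}\int\phi|\nabla e|^2+o(1)\le C\rho^{\kappa/2}+o(1).$$
Let $\lambda\to0$ and then $\rho\to0$. ∎

At a local maximum $x_0$ in dimension four, let $\operatorname{cap}(x_0)$ denote the infimum of $\int_{\mathbb R^4}|\nabla v|^2$ over all $v\in C_c^\infty(\mathbb R^4)$ with $v\ge1$ on the ellipsoid $\{Q\ge-1\}$.

**Lemma 4.5.** *Let $n=4$, let $x_0\in\Sigma$ be a local maximum, and let $F\in X$ and $u=GF$. For small fixed $\rho$, as $\lambda\searrow0$,*
$$\nu_\lambda(F)(B_\rho)\to0,\qquad\nu_{-\lambda}(F)(B_\rho)\to\operatorname{cap}(x_0)\,u(x_0)^2.$$

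*Proof.* Let $g<0$ on $\bar B_{2\rho}\setminus\{0\}$. A point has zero capacity, so $-\Delta u=F$ in $B_{2\rho}$ and $u\in C^1(B_{2\rho})$. The function $G^\lambda F-u$ is harmonic in $B_{2\rho}$, and its $L^1$ norm is $O(\lambda)$ by (R1). This gives the first limit.

Put $K_\lambda=\{g\ge-\lambda\}\cap B_\rho$ and $e=u-G^{-\lambda}F$. Then $e=u$ on $K_\lambda$, and $e$ is harmonic in $B_{2\rho}\setminus K_\lambda$. As $\|e\|_1=O(\lambda)$, we have $|e|+|\nabla e|=O(\lambda)$ on $\bar B_\rho\setminus B_{\rho/2}$.

Let $\psi_\lambda$ be the capacitary potential of $K_\lambda$ in $B_\rho$. The set $K_\lambda$ lies between the ellipsoids $(1\pm o(1))\sqrt\lambda\,\{Q\ge-1\}$. Scaling gives $\|\nabla\psi_\lambda\|_2^2=\lambda\operatorname{cap}(x_0)+o(\lambda)$.

The function $e-u(0)\psi_\lambda$ is harmonic in $B_\rho\setminus K_\lambda$. It equals $u-u(0)$ on $K_\lambda$ and $e$ on $\partial B_\rho$. Compare it with $\chi_\lambda(u-u(0))+(1-\phi)e$, where $\chi_\lambda$ is a cut-off for $K_\lambda$ at scale $\sqrt\lambda$, and $\phi\in C_c^\infty(B_\rho)$ equals $1$ on $B_{\rho/2}$. By Dirichlet's principle, its energy in $B_\rho$ is $O(\lambda^2)$. The second limit follows. ∎

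**Lemma 4.6.** *Suppose that (M) fails at $x_0$. If $x_0$ is a saddle, assume that $g$ is $C^3$ near $x_0$. Then, for the weight $m=1$, the family $(d_\lambda)$ is unbounded in $L^1(D)$.*

*Proof.* We have $n\le3$. Put $u=G1$.

(i) *Local maximum.* As in Lemma 4.5, $u\ge c_0$ near $x_0$. The function $e=u-G^{-\lambda}1$ equals $u$ on a ball of radius $c_0\sqrt\lambda$. By (2.1) and Sobolev's inequality,
$$\lambda\|d_\lambda\|_1\ge\|\nabla e\|_2^2\ge c_0\|e\|_6^2\ge c_0\lambda^{n/6}.$$
Hence $\|d_\lambda\|_1\to\infty$.

(ii) *Saddle.* Here $n=3$ and $\alpha\le1/2$. Let $\psi>0$ be a first eigenfunction on $\Gamma_0$. Choose $\delta\in(0,1)$ such that $\Lambda_\delta=(\alpha+\delta)(\alpha+\delta+1)$ is not a Dirichlet eigenvalue of $\Gamma_0$. Solve $-\Delta_{\mathbb S}\chi=\Lambda_\delta\chi$ in $\Gamma_0$, with $\chi=1$ on $\partial\Gamma_0$. Then
$$b(x)=|x|^\alpha\big(\psi(\xi)-|x|^\delta\chi(\xi)\big),\qquad\xi=x/|x|,$$
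is harmonic in the cone $\{Q<0\}$.

Suppose $Q(x)=0$, or $Q(x)<0\le g(x)$. Since $g$ is $C^3$, we then have $|Q(\xi)|\le C|x|$. For small $|x|$ it follows that $\psi(\xi)\le C|x|$ and $\chi(\xi)\ge1/2$, so $b(x)<0$.

Thus, for small $\rho_1$, the closure of $\{b>0\}\cap B_{\rho_1}$ lies in $\Omega\cap\{Q<0\}$, apart from the origin. The function $u$ is positive and superharmonic in $\Omega$. Comparison on this set gives $u\ge c_0b$ in $\{Q<0\}\cap B_{\rho_1}$.

On $\{1/2\le|\xi|\le4\}$, the functions $\tilde g(\xi)=\rho^{-2}g(\rho\xi)$ tend to $Q$ in $C^2$ as $\rho\to0$. So each point of $\{\tilde g=0,\ 1\le|\xi|\le2\}$ is touched by a ball of fixed radius contained in $\{\tilde g<0\}$. The concentric ball of half the radius lies in $\{Q\le-c_0\}$, where $\rho^{-\alpha}u(\rho\xi)\ge c_0$ for small $\rho$. Hopf's barrier [6, Lem. 3.4] yields
$$|\nabla u|\ge c_0\rho^{\alpha-1}\quad\text{on }\{g=0,\ \rho\le|x|\le2\rho\}.$$
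This surface has area at least $c_0\rho^2$, and $|\nabla g|\le C\rho$ on it. Each dyadic shell therefore contributes at least $c_0\rho^{2\alpha-1}\ge c_0$ to $\int|\nabla u|^2|\nabla g|^{-1}d\sigma$, and the integral diverges.

If $(d_\lambda)$ were bounded in $L^1$, then $\nu_t(1)$ would have a finite cluster point. This contradicts Lemma 4.1(2). ∎

We arrive at the second main result.

**Theorem 4.7.** *Let $p>n$, and let $g\in\mathcal F_0\cap C^2(\bar D)$ have only non-degenerate critical points on $\{g=0\}$.*

1. *If (M) holds, then $g$ is regular. Hence, for directionally differentiable $\beta$, the map $\mathcal S$ is Hadamard directionally differentiable at $g$. The derivative $q=\mathcal S'(g;h)$ is the unique element of $Y$ such that, for all $\varphi\in X$ and $z=G\varphi$,*
$$\langle q,\varphi\rangle+\langle\beta'(y;q),z\rangle=-\int_{\{g=0\}\setminus\Sigma}h\,\frac{\nabla y\cdot\nabla z}{|\nabla g|}\,d\sigma-\sum_{x_0}\operatorname{cap}(x_0)\,h^+(x_0)\,y(x_0)\,z(x_0).$$
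*The sum is present only for $n=4$, and runs over the local maxima in $\Sigma$.*

2. *Suppose that (M) fails, and that $g$ is $C^3$ near $\Sigma$ if $n=3$. Then, for $\beta=0$ and $f=1$, the quotients in (1.2) are unbounded in $L^1(D)$ for $h=1$ or for $h=-1$. In particular, $g$ is not regular.*

*Proof.* Assume (M). The set $\{g=0\}$ is null, and (R1) holds by Lemma 4.4. The cluster points of $\nu_t(F)$ are carried by $\{g=0\}$, by Lemma 3.6. They are identified off $\Sigma$ by Lemma 4.1(2), and on $\Sigma$ by Lemmas 4.4 and 4.5. Hence there is only one cluster point from each side, which is (R2). Inserting these limits in (3.4) and (3.5) proves 1. Assertion 2 is Lemma 4.6. ∎

## 5. Almost every level of a continuous shape function

Let $g\in\mathcal F_0$ be arbitrary. For $t<t_*:=\min_{\partial D}g$, we have $g-t\in\mathcal F_0$ and $\Omega_{g-t}=\Omega^t$.

**Proposition 5.1.** *For almost every $t<t_*$, the function $g-t$ is regular and its measures satisfy $\nu^+=\nu^-$.*

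*Proof.* The functions
$$T(t)=\langle m,G^tm\rangle,\qquad\mathcal V(t)=\int_{\Omega^t}m,\qquad T_a(t)=\int_{\{g\ge a\}}m\,G^tm\quad(a\in\mathbb Q)$$
are bounded and non-decreasing. We consider only levels $t$ at which all of them are differentiable. Continuity of $\mathcal V$ at $t$ gives $|\{g=t\}|=0$.

(i) *Proof of (R1).* Put $\varkappa(t)=\inf\{T_a'(t):a\in\mathbb Q,\ a<t\}$. This function is measurable, and $0\le\varkappa\le T'$. Let $a<b$ with $a\in\mathbb Q$, and let $E=\Omega^b\setminus\Omega^a$. As $G^am=0$ outside $\Omega^a$,
$$\begin{aligned}\int_a^b\varkappa\le T_a(b)-T_a(a)&=\langle m1_E,(G^b-G^a)m\rangle\\&\le\big(T(b)-T(a)\big)^{1/2}\langle m1_E,G^b(m1_E)\rangle^{1/2}\\&\le C\big(T(b)-T(a)\big)^{1/2}\big(\mathcal V(b)-\mathcal V(a)\big)^{1/2}\|m1_E\|_p^{1/2}.\end{aligned}$$
Divide by $b-a$ and let $a\nearrow t$, $b\searrow t$. Since $\|m1_E\|_p\to0$, we find $\varkappa(t)=0$ at every Lebesgue point $t$ of $\varkappa$ under consideration.

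Fix such a $t$. For $g-t$ we have $d_\lambda=\lambda^{-1}(G^{t+\lambda}-G^{t-\lambda})m$, and $\|d_\lambda\|_Y\to2T'(t)$. Given $\varepsilon>0$, choose a rational $a<t$ with $T_a'(t)<\varepsilon$. Then $\int_{\{g\ge a\}}m\,d_\lambda<2\varepsilon$ for small $\lambda$. For small $\lambda$, the functions $d_\lambda$ are also harmonic in a fixed neighbourhood of the compact set $\{g\le a\}$. They are therefore uniformly bounded on that set. This proves (R1).

(ii) *Proof of (R2) for fixed $F$ and a fixed test function.* Let $F\in X$ and $\phi\in C^1(\mathbb R^n)$, $\phi\ge0$. For $r<s$ put
$$\mu(r,s)=\int\phi\,|\nabla(G^s-G^r)F|^2\,dx.$$
By (2.3), this interval function is almost additive:
$$|\mu(r,s)-\mu(r,s')-\mu(s',s)|\le C\big(T(s)-T(r)\big)^{1+\vartheta},\qquad r<s'<s.\tag{5.1}$$

We now use Young's argument [21], known as the sewing lemma [4]. Let $\pi=\{t_0<\dots<t_{k+1}\}$ be a partition of $[r,s]$ with $k\ge1$ interior points, and set $\mu(\pi)=\sum_i\mu(t_i,t_{i+1})$. Some interior point satisfies
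$$T(t_{i+1})-T(t_{i-1})\le\tfrac2k\big(T(s)-T(r)\big).$$
Remove it, use (5.1), and repeat. As $\sum_kk^{-1-\vartheta}<\infty$, we obtain
$$|\mu(\pi)-\mu(r,s)|\le C\big(T(s)-T(r)\big)^{1+\vartheta}.$$

Define $\bar\mu(r,s)=\inf_\pi\sup_{\pi'\supset\pi}\mu(\pi')$. In the infimum we may restrict to partitions containing any given point, so $\bar\mu$ is additive. It is also non-negative. Hence $\bar\mu(r,s)=Z(s)-Z(r)$ for a non-decreasing function $Z$, and
$$|Z(s)-Z(r)-\mu(r,s)|\le C\big(T(s)-T(r)\big)^{1+\vartheta}.$$
If $Z$ and $T$ are differentiable at $t$, both $\mu(t,t+\lambda)/\lambda$ and $\mu(t-\lambda,t)/\lambda$ tend to $Z'(t)$.

(iii) *Conclusion.* Apply (ii) to all $F=mP$, where $P$ is a polynomial with rational coefficients, and to countably many $\phi$ whose span is dense in $C(\bar D)$. For almost every $t$, the measures $\nu_s(mP)$ associated with $g-t$ then have a two-sided limit as $s\to0$.

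Any $F\in X$ is a dominated limit of such functions $F_j=mP_j$. The total variation of $\nu_s(F)-\nu_s(F_j)$ is at most
$$\nu_s(F-F_j)(\bar D)^{1/2}\,\nu_s(F+F_j)(\bar D)^{1/2}.$$
By (3.1) and (3.3), this tends to zero uniformly in $s$. So $\nu_s(F)$ has a two-sided limit too. ∎

For these levels, we denote the operator of Proposition 3.5 at $g-t$ by $G'_t(h)$, and write $\nu=\nu^\pm$. Formula (3.4) becomes
$$\langle G'_t(h)F,\varphi\rangle=-\int h\,d\nu(F,\varphi),\tag{5.2}$$
which is linear in $h$.

It remains to show that the non-smoothness of $\beta$ is invisible at almost every level. Let $N\subset\mathbb R$ be the Borel null set where $\beta$ is not differentiable. Put $y_t=\mathcal S(g-t)$ and $F_t=f-\beta(y_t)$.

We use two known facts. First, the gradient of a Sobolev function vanishes a.e. on the preimage of a Borel null set [14, Thm. 6.19]. Second, unique continuation holds in the following form [3, 10]. If $v\in H^1_{\rm loc}$ solves $-\Delta v+cv=0$ in a connected open set, with $c$ bounded, and $v$ vanishes on a set of positive measure, then $v\equiv0$.

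**Lemma 5.2.** *For almost every $t<t_*$ the following holds. If $U$ is a component of $\Omega^t$ with $|U\cap\{y_t\in N\}|>0$, then $G'_t(h)F_t=0$ in $U$ for all $h\in C(\bar D)$.*

*Proof.* (i) *The state is constant in $U$ along a sequence of levels.* Since $y_t\in H^2_{\rm loc}(\Omega^t)$, the first fact, applied twice, gives $\Delta y_t=0$ a.e. on $\Omega^t\cap\{y_t\in N\}$. Thus $\beta(y_t)=f$ a.e. on this set. The interior of an interval on which $\beta$ is constant does not meet $N$. So, a.e. on this set, $y_t(x)$ equals one of
$$\xi_1(x)=\inf\{s:\beta(s)\ge f(x)\},\qquad\xi_2(x)=\sup\{s:\beta(s)\le f(x)\}.$$
These functions do not depend on $t$.

For a ball $B$ with rational centre and radius, and $i\in\{1,2\}$, let
$$I_{B,i}=\{t<t_*:B\subset\Omega^t,\ |B\cap\{y_t=\xi_i\}|>0\}.$$
For $s,t\in I_{B,i}$, the difference $y_s-y_t$ solves an equation $-\Delta v+cv=0$ in $\Omega^{\min\{s,t\}}$, with $0\le c\le L$. By unique continuation, either $y_s=y_t$ in $B$, or the sets $B\cap\{y_s=\xi_i\}$ and $B\cap\{y_t=\xi_i\}$ meet in a null set. Hence $I_{B,i}$ splits into countably many classes, on each of which $y_t|_B$ does not depend on $t$.

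A subset of $\mathbb R$ has only countably many points that are isolated from the right. Discard these points from every class, for all $B$ and $i$. Let $t$ be a remaining level and $U$ as in the statement. Then $t\in I_{B,i}$ for some $B\subset U$ and some $i$. So there are $s_j>t$ with $s_j\to t$ and $y_{s_j}=y_t$ in $B$. By unique continuation, $y_{s_j}=y_t$ in $U$.

(ii) *The direction $h=-1$.* Let $t$ also be as in Proposition 5.1. We have
$$y_s-y_t+G^t\big(\beta(y_s)-\beta(y_t)\big)=(G^s-G^t)F_s.$$
For $s=s_j$, the left-hand side vanishes in $U$, because $G^t$ acts componentwise. By (3.6), (3.1) and Lemma 2.2, $y_{s_j}\to y_t$ in $Y$. So $F_{s_j}-F_t\to0$ dominatedly. Divide by $s_j-t$ and use (3.1), (3.3) and Proposition 3.5. This gives $G'_t(-1)F_t=0$ in $U$.

(iii) *All directions.* For rational points $x,x'\in D$, consider the infimum of all $s$ such that $x$ and $x'$ lie in the same component of $\Omega^s$. Discard these countably many levels. Then any two distinct components $U,U'$ of $\Omega^t$ lie in distinct components of $\Omega^s$ for some $s>t$.

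It follows that $G'_t(h)(F_t1_{U'})=0$ in $U$. Clearly $G'_t(h)(F_t1_{\{g>s\}})=0$ for $s>t$. The function $F_t1_{D\setminus U}$ is a dominated limit of finite sums of such terms. By (3.1) and (3.3), we therefore have
$$G'_t(h)F_t=G'_t(h)(F_t1_U)\quad\text{in }U,\ \text{for every }h.$$
Together with (ii) and (5.2), this gives
$$\nu(F_t1_U)(\bar D)=\langle G_t'(-1)(F_t1_U),F_t1_U\rangle=0.$$
By the Cauchy–Schwarz inequality, $\nu(F_t1_U,\varphi)=0$ for all $\varphi\in X$. Now (5.2) gives $G'_t(h)(F_t1_U)=0$ for every $h$. ∎

The third main result follows.

**Theorem 5.3.** *Let $n\ge2$, and let $f\in L^p(D)$ with $2\le p<\infty$ and $p>n/2$. Let $\beta$ be non-decreasing and locally Lipschitz, and let $g\in\mathcal F_0$ be arbitrary. Then, for almost every $t<\min_{\partial D}g$, the map $\mathcal S$ is Hadamard differentiable at $g-t$, with a bounded linear derivative $C(\bar D)\to L^1(D)$.*

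*More precisely, take $m=1+|f|$. Let $c=\beta'(y_t)$ where $y_t\notin N$, and $c=0$ elsewhere. For every $h\in C(\bar D)$ and every variation of $g-t$ in direction $h$, the difference quotients converge in $Y$ and in $W^{2,s}_{\rm loc}(\Omega^t)$ for all $s<\infty$. Their limit is the unique $q\in Y$ with*
$$\langle q,\varphi\rangle+\langle cq,G^t\varphi\rangle=-\int_{\{g=t\}}h\,d\nu(F_t,\varphi)\qquad\forall\varphi\in X.$$
*The exceptional set of levels does not depend on $h$.*

*Proof.* Let $t$ be as in Proposition 5.1 and Lemma 5.2. By (5.2), the displayed equation reads $q+G^t(cq)=G'_t(h)F_t$. Its solution depends linearly and boundedly on $h$, by (3.1) and Lemma 2.2. It vanishes outside $\Omega^t$.

Let $U$ be a component with $|U\cap\{y_t\in N\}|>0$. By Lemma 5.2, $q1_U$ solves the homogeneous equation, so $q=0$ in $U$. Consequently, at almost every $x\in D$, either $q(x)=0$ or $\beta$ is differentiable at $y_t(x)$. Proposition 3.7 therefore applies with $b=cq$. ∎

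## 6. Necessary optimality conditions for locally optimal shapes

Let $E\subset\subset D$ be open, and let $\mathcal O$ be a family of open sets $A$ with $\bar E\subset A\subset D$. We consider the cost
$$\mathcal J(A)=\int_A\big(J(y_A)+\psi\big)\,dx+J_E(y_A|_E).$$
Here $\psi\in C(\bar D)$, the function $J:\mathbb R\to\mathbb R$ is locally Lipschitz and directionally differentiable, and $J_E:W^{2,p}(E)\to\mathbb R$ is Hadamard directionally differentiable. This includes the distributed, pointwise and $H^2(E)$ observations of [1, Sec. 5]. We adapt the notion of local optimality introduced there.

**Definition 6.1.** A set $\Omega^\star\in\mathcal O$ is *locally optimal* if there is $\delta>0$ such that $\mathcal J(\Omega^\star)\le\mathcal J(A)$ for all $A\in\mathcal O$ that agree with $\Omega^\star$ outside the $\delta$-neighbourhood of $\partial\Omega^\star$.

The volume term involves the measures $\tau_t=|t|^{-1}1_{\Omega^t\triangle\Omega}\,dx$. In the setting of Theorem 4.2, they converge to $|\nabla g|^{-1}d\sigma$ on $\{g=0\}$, by the coarea formula. They also converge at almost every level of any $g\in\mathcal F_0$. To see this, apply Lebesgue's theorem to the monotone functions $t\mapsto\int_{\Omega^t}\phi$, for countably many $\phi\ge0$.

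**Theorem 6.2.** *Let $\Omega^\star=\Omega_g$ be locally optimal, with $\partial\Omega^\star=\{g=0\}$. Suppose that $\Omega_{g+\lambda h}\in\mathcal O$ for each smooth $h$ and all small $\lambda>0$. Assume either that $g$ is regular and $\beta$ is directionally differentiable, or that $0$ is one of the levels provided by Theorem 5.3. Put $\Psi=\psi+J(0)$. Unless $\Psi\equiv0$, assume that $\tau_t$ has limits $\tau^\pm$ as $t\to0\pm$. Then, for every $h\in C(\bar D)$, with $y=\mathcal S(g)$ and $q=\mathcal S'(g;h)$,*
$$\int_{\Omega^\star}J'(y;q)\,dx+J_E'(y|_E;q|_E)+\int\Psi h^-\,d\tau^+-\int\Psi h^+\,d\tau^-\ge0.$$

*Proof.* Write
$$\mathcal J(A)=\int_D\big(J(y_A)-J(0)\big)\,dx+J_E(y_A|_E)+\int_A\Psi\,dx.$$
The states are uniformly bounded, and $q_\lambda\to q$ in $L^1(D)$ and in $W^{2,p}(E)$. So the first two terms have the stated derivatives along every variation.

For the third term we may assume $\Psi\ge0$, by linearity. The quantity $\lambda^{-1}\int\phi\Psi(1_A-1_\Omega)$ has both properties in Lemma 3.4, with $\Psi\tau_t$ in place of $\nu_t(F)$. The partition of unity argument of Proposition 3.5 then gives its derivative.

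Thus the left-hand side of the inequality is the Hadamard directional derivative of $g\mapsto\mathcal J(\Omega_g)$. In particular, it is continuous in $h$. For smooth $h$ and small $\lambda$, the set $\Omega_{g+\lambda h}$ is a competitor in Definition 6.1, so the derivative is non-negative. The general case follows by density. ∎
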